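# On the Price of Determinism in Bayesian Routing Games

Claude

*Autonomous unpublished manuscript*

**Abstract.** A private signal policy is deterministic if the fraction of users receiving each message is a function of the network state, and garbled if these fractions may be drawn at random. Garbling never matters for attaining the system optimum exactly. We show that it can matter as much as possible for attaining it approximately. We consider one origin-destination pair, finitely many states, and affine delays with random free-flow times. On every network with at least three paths, there are slopes and a two-state prior for which a garbled policy is arbitrarily close to optimal, while every deterministic policy loses almost the whole price of anarchy 4/3. The result extends to delays of higher degree and, on large parallel networks, to any bounded number of garbling outcomes. For affine delays and a full-support optimum, we bound the deterministic optimality gap in terms of the garbled one. The worst ratio of the two gaps has order $\sqrt N$ on $N$ parallel links with equal slopes, and it is unbounded on a six-link network whose link-path incidence matrix is not injective.

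*Index Terms:* Transportation networks, information design, private signals, garbling, price of anarchy.

## I. Introduction

A planner who observes accidents or roadworks before the users do can reduce congestion through personal route recommendations [2], [3]. The recommendations must be obedient: no user should expect to gain by ignoring them. The simplest policies fix one distribution of messages for each network state. They are easy to implement, and they describe the large-population limit of messages drawn independently given the state [5]. A more general planner first draws the distribution of messages at random, a step known as garbling.

Ambrogio, Cianfanelli and Como [1], extending [4], characterize when a deterministic policy induces the system-optimum flow. They assume affine delays, an injective link-path incidence matrix, and a full-support optimum. They observe that garbling is unnecessary for their question, and leave its role on other networks to future research. Since the optimum is often unattainable, one would like to extend their theory to approximate optimality. We ask whether deterministic policies remain adequate for that purpose.

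Several facts about garbling are known. It is useless when there is only one state [5]. Zhu and Savla [6] prove that it is useless on two parallel links with affine delays. On the basis of simulations, they ask whether deterministic policies, which they call diagonal, suffice more generally. As reported in [1], an example of Koessler, Scarsini and Tomala [7, Example 6] shows that garbling can strictly help; see also Massicot and Langbort [8], who compare classes of information policies. Upper bounds on the number of outcomes of an optimal garbling are given in [5], [6], and in [10] for competing mediators. The constant 4/3 also appears in [9], as a computational threshold for public signals. To our knowledge, the worst-case loss caused by determinism had not been determined.

We determine this loss for a single origin-destination pair, finitely many states, and delays $\theta_e+a_ef_e^q$. Full information is a deterministic policy, so the loss is at most the price of anarchy. Our results are as follows.

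- On **every** network with at least three paths, suitable slopes and two states make the loss arbitrarily close to the price of anarchy. One biased coin, tossed in one state, removes almost all of it (Theorem 1).
- On large parallel networks, the same worst-case loss persists for any fixed number of garbling outcomes (Theorem 2).
- For affine delays and a full-support optimum, garbled policies can be derandomized with a loss that depends only on the network and the slopes. The optimality gap grows at most linearly if the incidence matrix is injective, and obeys a square-root bound in general (Theorem 3).
- The square root cannot be improved, nor can the order $\sqrt N$ of the linear factor for $N$ parallel links with equal slopes. Moreover, even under all the assumptions of [1], a garbled policy can be arbitrarily close to optimal while every deterministic one loses 3% (Theorem 4).

Section II introduces the model, and Section III collects preliminary observations. Section IV contains the main results. Section V constructs the examples that prove Theorem 4, and Section VI concludes.

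### A. Notation

We write $x'$ for the transpose of $x$, $|x|$ for its Euclidean norm, and $\mathbf 1$ for the all-ones vector. Given slopes $a$, we let $\langle f,g\rangle=\sum_ea_ef_eg_e$ and $\|f\|^2=\langle f,f\rangle$. Paths are identified with their sets of links.

## II. Problem formulation and preliminary results

### A. Transportation network model

A network is a finite directed multigraph with link set $\mathcal E$, an origin $o$ and a destination $d$. A unit mass of users travels on the nonempty set $\Gamma$ of simple $(o,d)$-paths. Let $A$ be the link-path incidence matrix and $\mathcal Z=\{z\in\mathbb R_+^\Gamma:\mathbf 1'z=1\}$. A path flow $z\in\mathcal Z$ induces the link flow $f=Az$.

The network state $\Theta$ is a random vector with finite support in $\mathbb R_+^{\mathcal E}$. The delays are
$$\tau_e(\theta_e,f_e)=\theta_e+a_ef_e^q,$$
with slopes $a_e>0$ and integer degree $q\ge1$. The affine model of [1] is the case $q=1$. The cost of path $i$ is $c_i(\theta,z)=\sum_{e\in i}\tau_e(\theta_e,(Az)_e)$.

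The total travel time $z'c(\theta,z)$ is a strictly convex function of the link flow. We denote its minimizer by $f^*(\theta)$ and its expected minimum by $C^*$.

A Wardrop equilibrium of state $\theta$ is a path flow that uses only paths of minimum cost. For continuous nondecreasing delays, such equilibria exist and all have the same total travel time [12].

### B. Information structure

**Definition 1.** A *rule* is a random path flow $Z$ with finitely many values, jointly distributed with $\Theta$. Its *order* is the largest number of values that it takes in a single state. A rule of order one is *deterministic*.

The planner draws $Z$ and privately recommends path $i$ to a fraction $Z_i$ of the users, treating all users alike. Users know the law of $(\Theta,Z)$ and observe only their own recommendation. The rule is *obedient* if
$$O_{ij}:=\mathbb E\big[Z_i\big(c_i(\Theta,Z)-c_j(\Theta,Z)\big)\big]\le0,\qquad\forall i,j\in\Gamma. \tag{1}$$
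Its cost is $C(Z)=\mathbb E[Z'c(\Theta,Z)]$.

Other message sets add nothing, by the revelation principle [1, Theorem 1], [6, Remark 3]. Indeed, multiply the equilibrium inequality for each message by the fraction of its recipients choosing $i$, and sum over messages. This gives (1) for the induced path flow, whose order is no larger. Conversely, following an obedient rule is an equilibrium, and equilibrium link flows are unique because the expected Beckmann potential is strictly convex in them.

### C. Problem formulation

Let $C_k$ be the minimum cost of an obedient rule of order at most $k$, and let $C_\infty=\inf_kC_k$. Thus $C_1$ is the best cost achievable by the policies of [1].

With finitely many states and continuous costs, the minimum over all obedient distributions of flows is attained by one with finite support [5, Lemma 1]. Hence $C_\infty$ is attained, and it is the best cost under unrestricted garbling.

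Full information induces a Wardrop equilibrium in every state, at an expected cost that we denote by $C^{FI}$. For polynomial delays of degree at most $q$ with nonnegative coefficients, a Wardrop equilibrium costs at most
$$\rho_q=\big(1-q(q+1)^{-(q+1)/q}\big)^{-1}$$
times the optimum [11]. Here $\rho_1=4/3$, and $\rho_q\to\infty$ as $q\to\infty$. Therefore,
$$C^*\le C_\infty\le\dots\le C_2\le C_1\le C^{FI}\le\rho_qC^*. \tag{2}$$

**Definition 2.** The *price of determinism* of a network, for degree $q$, is the supremum of $C_1/C_\infty$ over slopes and finitely supported priors. The *optimality gaps* of an instance are $G_k=C_k-C^*$, for $1\le k\le\infty$.

## III. Preliminary considerations

### A. When garbling is useless

We begin with two elementary facts. The first shows that the observation of [1] on garbling does not require injectivity. The second is due to [6, Proposition 4] for parallel links.

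**Proposition 1.** *(i) On every network, $C_\infty=C^*$ if and only if $C_1=C^*$.*

*(ii) If $q=1$ and $|\Gamma|\le2$, then $C_1=C_\infty$.*

*Proof.* Let $Z$ attain $C_\infty$, and let $\bar Z=\mathbb E[Z\mid\Theta]$.

(i) If $C(Z)=C^*$, then $AZ=f^*(\Theta)=A\bar Z$. Path costs are then functions of $\Theta$, so replacing $Z$ by $\bar Z$ changes neither (1) nor the cost. The converse follows from (2).

(ii) With two paths, $c_1-c_2$ is an increasing affine function of $z_1$. Thus $z_1(c_1-c_2)$, $z_2(c_2-c_1)$ and $z'c$ are convex on $\mathcal Z$. By Jensen's inequality, $\bar Z$ is obedient and costs no more than $Z$. The case of one path is trivial. ∎

### B. A motivating example

In our constructions, states have positive *weights* in place of probabilities, and expectations are weighted sums. Normalizing the weights divides all costs by the same number and does not affect obedience. A rule is described by *scenarios* $(w,\theta,z)$, meaning that a part $w$ of the weight of state $\theta$ is assigned the flow $z$.

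**Example 1.** Consider three parallel links with delays $f_1$, $\theta_2$ and $\theta_3$. In an *incident* state of weight 1, let $\theta_2=1$ and let $\theta_3$ be very large. This is Pigou's example: the optimum splits the users evenly between links 1 and 2, but those on link 2 would prefer link 1. In a *nominal* state of very large weight $W$, let $\theta_2=m^2$ and $\theta_3=0$, with $m$ small.

A garbled rule can set aside a nominal scenario of weight $1/m$, in which it sends mass $m$ to link 1 and the rest to link 2. This lowers $O_{21}$ by almost 1 at a cost of at most $2m$.

A deterministic rule must use the same flow throughout the nominal state. To lower $O_{21}$ there, it needs $f_1>m^2$, which costs at least $Wm^4$. For large $W$, this is unaffordable. Theorem 1 turns this comparison into a proof.

### C. Degenerate instances

It is convenient to work first with zero slopes, or with optima on the boundary, and to perturb the instance afterwards.

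Call a rule *robust* if its scenarios can be divided into passive and active ones so that:

1. every passive flow is a Wardrop equilibrium of its state;
2. if path $i$ is used in some active scenario, the total contribution of the active scenarios to $O_{ij}$ is strictly negative for every $j\ne i$.

Every robust rule is obedient.

**Lemma 1.** *Fix a network, a degree, the weights of the states and a finite $k$. Let the slopes and state vectors of a sequence of instances converge to those of an instance with nonnegative slopes and distinct states. Denote the costs of the $n$-th instance by $C^{*,n}$ and $C_k^n$. Then:*

*(i) $C^{*,n}\to C^*$ and $\liminf_nC_k^n\ge C_k$;*

*(ii) $\limsup_nC_k^n\le C(Z)$ for every robust rule $Z$ of order at most $k$ in the limit instance.*

*Proof.* See Appendix A. ∎

## IV. Main results

We first determine the price of determinism. We then allow a bounded amount of garbling, and finally turn to the full-support setting of [1].

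### A. The price of determinism

**Theorem 1.** *Consider any network with at least three paths, any degree $q$, and any $\epsilon>0$. There exist positive slopes and a prior with two states such that*
$$C_2\le(1+\epsilon)C^*,\qquad C_1\ge(\rho_q-\epsilon)C^*.$$

*Proof.* **Choice of paths.** Take two distinct paths, and let $v$ be the last node of their common prefix. Follow the second path from $v$ until it next meets the first one, which happens after $v$ because the paths are simple. The first path together with this detour contains exactly two paths. Call them 1 and 2, and let $e_1$ and $e_2$ be their links leaving $v$.

Let 3 be any other path. It leaves $v$ at most once, so after possibly exchanging the labels 1 and 2, it avoids $e_1$. Since a simple path contains no other $(o,d)$-path, some link $e_3$ belongs to path 2 and not to path 3.

**The instance.** Fix $0<m<1/4$, and set $\beta=m^{q+1}$ and $\omega=m^{-q}$. We shall choose $H\ge q+1$ large, and then $W>\omega$ large. Let $a_{e_1}=1$ and let all other slopes be zero. The two states are:

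- the incident, of weight 1, with $\theta_{e_2}=1$, with $\theta_e=H$ on all links outside paths 1 and 2, and with $\theta_e=0$ otherwise;
- the nominal state, of weight $W$, with $\theta_{e_3}=\beta$ and $\theta_e=0$ otherwise.

If $x$ is the flow on $e_1$, the path costs satisfy
$$\begin{aligned}
\text{incident:}&\quad c_1=x^q,\quad c_2=1,\quad c_j\ge H\ \ (j\ne1,2);\\
\text{nominal:}&\quad x^q\le c_1\le x^q+\beta,\quad c_2=\beta,\quad c_3=0.
\end{aligned}$$
The function $x^{q+1}+1-x$ has minimum $1/\rho_q$, attained at $x_*=(q+1)^{-1/q}\in[1/2,1)$. Hence $C^*=1/\rho_q$, while $C^{FI}=1$.

**A garbled rule.** Use two active scenarios: the incident with $(z_1,z_2)=(x_*,1-x_*)$, and a nominal scenario of weight $\omega$ with $(z_1,z_2)=(m,1-m)$. With the remaining nominal weight, send everyone to path 3. This last scenario is passive and has zero cost.

Paths 1 and 2 are used only in the active scenarios, and
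$$\begin{aligned}
O_{21}&\le(1-x_*)\tfrac q{q+1}+\omega(1-m)(\beta-m^q)\le\tfrac12-(1-m)^2<0,\\
O_{12}&\le-x_*\tfrac q{q+1}+\omega m^{q+1}\le-\tfrac14+m<0,\\
O_{ij}&\le(1-x_*)(1-H)+2\omega\qquad(i=1,2;\ j\ne1,2).
\end{aligned} \tag{3}$$
Choose $H$ so that the last bound is negative. The rule is then robust and has order two. Its cost is at most
$$1/\rho_q+\omega(m^{q+1}+\beta)=1/\rho_q+2m.$$

**Deterministic rules.** Consider any flow $z$ in the incident. The flow on $e_1$ is at most $1-z_2$, so $c_2-c_1\ge z_2$. Moreover, $z'c\ge z_1^{q+1}+z_2+H(1-z_1-z_2)$ and $z_1^{q+1}\ge1-(q+1)(1-z_1)$. Since $H\ge q+1$, we obtain
$$z_2(c_2-c_1)\ge z_2^2,\qquad z'c\ge1-qz_2. \tag{4}$$

Now take an optimal obedient deterministic rule, with incident flow $z$ and nominal flow $u$. Let $x=(Au)_{e_1}$. The rule costs at most $C^{FI}=1$, so $W(x^{q+1}+\beta u_2)\le1$. In the nominal state, therefore,
$$Wu_2(c_1-c_2)\le Wu_2x^q\le\beta^{-1}W^{-q/(q+1)}=:\zeta.$$
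The constraint $O_{21}\le0$ and (4) give $z_2^2\le\zeta$, and hence $C_1\ge1-q\sqrt\zeta$.

Take $m$ small and then $W$ large, so that $\zeta$ is small. Finally, add a sufficiently small positive number to every slope and apply Lemma 1. ∎

**Corollary 1.** *Every network with at least three paths has price of determinism $\rho_q$. For affine delays, the price of determinism is 1 if $|\Gamma|\le2$ and $4/3$ otherwise.*

*Proof.* Combine Theorem 1, inequality (2) and Proposition 1(ii). ∎

In these instances, deterministic private signals gain almost nothing over announcing the state, whereas one coin toss recovers almost the entire efficiency loss.

**Remark 1.** On three parallel links, the conclusion also holds with independent link states and a four-point prior. Let $\Theta_1=0$. Let $\Theta_2$ take the values $1,\beta$ with weights $1,t$, and let $\Theta_3$ take the values $H,0$ with weights $1,W/t$. This adds two states, which the garbled rule treats as passive. They add at most $t$ to its cost, to $C^*$ and to $C^{FI}$. Under any rule, they lower $O_{21}$ by at most $t$, because $c_2\ge c_1$ when $\theta_2=1$. The proof thus applies with $(1+t)^2\zeta+t$ in place of $\zeta$, for small $t$.

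**Remark 2.** The atoms of the prior are essential. For an atomless prior with finite mean, the Dvoretzky–Wald–Wolfowitz theorem [13] replaces a finitely valued rule by a deterministic one that preserves $\mathbb P(Z=z)$ and $\mathbb E[\Theta\mathbb 1_{\{Z=z\}}]$ for every $z$. This preserves cost and obedience: the state itself supplies the coin.

### B. Bounded garbling

Two outcomes suffice in Theorem 1. On larger networks, no fixed number of outcomes improves on the guarantee of full information.

**Theorem 2.** *For every degree $q$, integer $L\ge1$ and $\epsilon>0$, the network of $2L+1$ parallel links admits positive slopes and a prior with $L+1$ states such that $C_{L+1}\le(1+\epsilon)C^*$ and*
$$C_k\ge\Big(\rho_q-(\rho_q-1)\frac{k-1}L-\epsilon\Big)C^*,\qquad1\le k\le L.$$
*In particular, for every finite $k$, the supremum of $C_k/C_\infty$ over instances on parallel networks is $\rho_q$.*

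*Proof.* See Appendix B. ∎

The construction places $L$ copies of Example 1 at widely separated probability scales, so that each outcome of the garbling can serve at most one copy.

### C. Full-support optimum

The preceding constructions leave some paths unused at the optimum. We now impose the remaining hypothesis of [1].

**Assumption 1.** The delays are affine. For every state $\theta$, there is a strictly positive $z\in\mathcal Z$ with $Az=f^*(\theta)$.

Under this assumption, all paths have the same marginal cost at $f^*(\theta)$. Expanding the quadratic cost around $f^*(\theta)$ then gives, for every rule,
$$C(Z)-C^*=\mathbb E\|AZ-f^*(\Theta)\|^2. \tag{5}$$

Let $\mathcal Y$ be the set of column-stochastic matrices indexed by $\Gamma$. If $A$ is injective and $|\Gamma|\ge2$, define
$$\kappa=\max_{Y\in\mathcal Y}\ \max_{x\ne0,\ \mathbf 1'x=0}\frac{\langle Ax,AYx\rangle}{\|Ax\|^2}.$$
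This number is finite, is at least 1, and does not depend on the prior.

**Theorem 3.** *Let Assumption 1 hold and $|\Gamma|\ge2$.*

*(i) On every network, $G_1\le2G_\infty+2\sqrt{\bar aG_\infty}$, where $\bar a=\max_{i\in\Gamma}\sum_{e\in i}a_e$.*

*(ii) If $A$ is injective, then $G_1\le\kappa G_\infty$.*

*(iii) For $N$ parallel links with equal slopes, $\kappa\le\frac12\big(1+\sqrt{N/2}\big)$.*

*Proof.* Condition (1) is equivalent to
$$\mathbb E[(Z-YZ)'c(\Theta,Z)]\le0,\qquad\forall Y\in\mathcal Y. \tag{6}$$
Let $Z$ attain $C_\infty$. Put $\bar Z=\mathbb E[Z\mid\Theta]$, $U=Z-\bar Z$ and $\bar f=A\bar Z$. By (5),
$$G_\infty=b^2+s^2,\qquad b^2:=\mathbb E\|\bar f-f^*\|^2,\quad s^2:=\mathbb E\|AU\|^2.$$

The rule $\bar Z$ need not be obedient, so we let the users respond to it. As in [1, Proposition 2], choose $Y\in\mathcal Y$ minimizing
$$\mathbb E\sum_e\int_0^{(AY\bar Z)_e}\tau_e(\Theta_e,t)\,dt.$$
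The first-order condition reads
$$\mathbb E[(Y\bar Z-\tilde Y\bar Z)'c(\Theta,Y\bar Z)]\le0,\qquad\forall\tilde Y\in\mathcal Y.$$
Taking $\tilde Y=Y_0Y$ with $Y_0\in\mathcal Y$ shows that the deterministic rule $Y\bar Z$ is obedient. Taking the identity for $\tilde Y$, and writing $g=AY\bar Z$, gives
$$\mathbb E[(g-\bar f)'\tau(\Theta,g)]\le0.$$
On the other hand, (6) for this $Y$, together with $\mathbb E[U\mid\Theta]=0$, gives
$$\mathbb E[(\bar f-g)'\tau(\Theta,\bar f)]+\mathbb E\langle AU-AYU,AU\rangle\le0.$$
Adding the last two inequalities yields
$$\mathbb E\|g-\bar f\|^2\le\mathbb E\langle AU,AYU\rangle-s^2. \tag{7}$$
By (5) and the triangle inequality, $\sqrt{G_1}\le b+(\mathbb E\|g-\bar f\|^2)^{1/2}$.

(i) We have $\mathbb E\|AYU\|^2\le\mathbb E\|AYZ\|^2\le\bar a$. So the right-hand side of (7) is at most $s\sqrt{\bar a}$, and $G_1\le2b^2+2s\sqrt{\bar a}$.

(ii) Since $\mathbf 1'U=0$, the right-hand side of (7) is at most $(\kappa-1)s^2$. Hence
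$$\sqrt{G_1}\le b+s\sqrt{\kappa-1}\le\sqrt{\kappa(b^2+s^2)}.$$

(iii) Let $x\ne0$ satisfy $\mathbf 1'x=0$. Every entry of $Y'x$ lies between $x_{\min}$ and $x_{\max}$, so
$$x'Yx\le\tfrac12\Big(\sum_i|x_i|\Big)(x_{\max}-x_{\min})=(u'x)(v'x).$$
Here $u=\frac12\operatorname{sgn}(x)$, and $v$ has entry $1$ at a largest coordinate of $x$, entry $-1$ at a smallest one, and zeros elsewhere. The largest eigenvalue of $(uv'+vu')/2$ is $(u'v+|u||v|)/2$. The claim follows from $u'v=1$, $|u|\le\sqrt N/2$ and $|v|=\sqrt2$. ∎

The next result limits how far Theorem 3 can be improved.

**Theorem 4.** *Each of the following holds with unit slopes and finitely supported priors satisfying Assumption 1.*

*(i) For every sufficiently large odd $N$, there is a prior on $N$ parallel links with $G_1\ge\frac{\sqrt N}{18}G_2>0$.*

*(ii) For every $\epsilon>0$, there are a parallel network and a prior with $C_\infty\le(1+\epsilon)C^*$ and $C_1\ge1.03\,C^*$.*

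*(iii) On three pairs of parallel links connected in series, there is a sequence of priors with $0<G_2\to0$ and $G_1\ge c_0\sqrt{G_2}$, for a constant $c_0>0$. Under these priors, the link states are uncorrelated and all paths have the same expected free-flow time.*

The instances in parts (i) and (ii) satisfy all three assumptions of [1, Theorem 2]. Part (iii) shows that injectivity cannot be dropped from Theorem 3(ii), whatever constant replaces $\kappa$. The proof occupies the next section.

## V. Examples

**Example 2 (proof of Theorem 4(i) and (ii)).** Consider parallel links with unit slopes, of three kinds: $T$ *hubs* $h_t$, $TL$ *spokes* $(t,s)$ with $t\le T$ and $s\le L$, and $L$ *reserves*. The states are:

- for each $(t,s)$, an incident of weight $1/(TL)$, with $\theta_{h_t}=0$, $\theta_{ts}=1$, and $\theta_e=3/2$ otherwise;
- a nominal state of weight $W\ge\sqrt L$, with $\theta_e=0$ on the reserves and $\theta_e=2/L$ otherwise.

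In incident $(t,s)$, the optimum puts $3/4$ on $h_t$ and $1/4$ on $(t,s)$. In the nominal state, it is uniform on the reserves. Thus $C^*=7/8+W/L$.

In every state, all links have the same marginal cost $\theta_e+2f_e^*$, so (5) holds. If there are $N$ links in total, multiplying all states by $1-\eta$ changes the optimum to $(1-\eta)f^*+\eta\mathbf 1/N$, which has full support. By Lemma 1, it suffices to analyze the unperturbed instance.

*A garbled rule.* Let $m=L^{-1/2}$ and $\omega=\sqrt L/4$. The active scenarios are the incidents, with their optimal flows, and one nominal scenario of weight $\omega/T$ for each $t$. The latter puts $m$ on $h_t$ and $(1-m)/L$ on each spoke $(t,s)$. The remaining nominal weight is assigned the optimal flow, which is a Wardrop equilibrium.

In incident $(t,s)$, the hub $h_t$ costs $3/4$, the spoke $(t,s)$ costs $5/4$, and all other links cost $3/2$. In nominal scenario $t$, the hub $h_t$ costs $m+2/L$ and its spokes cost $(3-m)/L$. Therefore,
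$$\begin{aligned}
TL\,O_{ts,h_t}&=\tfrac18+\omega(1-m)\big(\tfrac{1-m}L-m\big),\\
TL\,O_{ts,j}&\le-\tfrac1{16}+\tfrac{3\omega}L&&(j\ne h_t,(t,s)),\\
T\,O_{h_t,j}&\le-\tfrac38+\omega m\big(m+\tfrac2L\big)&&(j\ne h_t).
\end{aligned}$$
As $L\to\infty$, the right-hand sides tend to $-1/8$, $-1/16$ and $-3/8$. The rule is thus robust for large $L$, and (5) gives
$$G_{T+1}\le\omega\Big(m^2+\frac{(1-m)^2}L+\frac1L\Big)\le\frac3{4\sqrt L}. \tag{8}$$

*Deterministic rules.* Take an optimal obedient deterministic rule. Let $\mu\ge0$ be such that $\mu^2$ is the average, over all incidents $(t,s)$, of the squared flow on spoke $(t,s)$ in that incident. By (5) and the triangle inequality,
$$\mu\ge\tfrac14-\sqrt{G_1}. \tag{9}$$

In each state, let $S_t=\sum_sz_{ts}$ and $\Psi_t=\sum_sz_{ts}(c_{ts}-c_{h_t})$. Obedience requires the weighted sum of $\Psi_t$ over the states to be nonpositive. In incident $(t,s)$, we have $c_{h_t}\le1-z_{ts}$ and $c_{ts}=1+z_{ts}$, and the other spokes cost at least $3/2$. Outside the incidents $(t,\cdot)$, the hub $h_t$ and its spokes have the same free-flow time. Hence
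$$\Psi_t\ge\begin{cases}2z_{ts}^2&\text{in incident }(t,s),\\-S_tz_{h_t}&\text{outside the incidents }(t,\cdot).\end{cases} \tag{10}$$

*Part (i).* Let $T=1$, so that $N=2L+1$. Write $S$ and $x$ for the nominal flows on the spokes and on the hub. By (10), $2\mu^2\le WSx$.

Sum the obedience constraints from spokes to reserves over the spokes, and average them over the reserves. In the nominal state, spokes cost at least $2/L$ and reserves cost at most $1/L$ on average. In the incidents, whose total weight is 1, spokes cost at least 1 and reserves at most $5/2$. It follows that $WS/L\le3/2$.

If $G_1\le1$, then (5) gives $x\le W^{-1/2}$, and so $\mu^2\le LW^{-1/2}$. By (9), $G_1\ge1/16-o(1)$ as $W\to\infty$ with $L$ fixed.

The ratio of $1/16$ to the bound in (8) is $\sqrt L/12$, which exceeds $\sqrt N/18$ for $L>4$. Take $W$ large and then $\eta$ small. Proposition 1(i) ensures that $G_2>0$.

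*Part (ii).* Let $T=L^2$ and $W=\sqrt L$. Let $\mathcal T$ be the set of indices $t$ with $S_t\le1/L$ in the nominal state. It omits at most $L$ indices, whose incidents have total weight at most $1/L$. We sum (10) over $t\in\mathcal T$ and over the weighted states. There are three contributions.

- The nominal state contributes at least $-W/L$.
- The terms $2z_{ts}^2$ contribute at least $2\mu^2-2/L$.
- In incident $(t,s)$, let $r=1-z_{h_t}-z_{ts}$. The other hubs and their spokes carry total mass at most $r$, so $\sum_{t'\ne t}S_{t'}z_{h_{t'}}\le r^2/4$. Since $r=(\frac34-z_{h_t})+(\frac14-z_{ts})$, we have $r^2/4\le|z-f^*|^2/2$. These terms therefore contribute at least $-G_1/2$.

The total is nonpositive, so $2\mu^2\le G_1/2+(W+2)/L$. Together with (9), this gives $G_1\ge1/36-o(1)$ as $L\to\infty$. Since $C^*\to7/8$,
$$\liminf_{L\to\infty}C_1/C^*\ge65/63>1.03,$$
whereas $C_{T+1}/C^*\to1$ by (8). Take $L$ large and then $\eta$ small. ∎

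The next example uses a different mechanism. When $A$ is not injective, the planner can randomize the path flow substantially while hardly changing the link flow.

**Example 3 (proof of Theorem 4(iii)).** The network has three stages in series. Stage $i$ consists of parallel links $i^+$ and $i^-$ with unit slopes, so paths correspond to sign vectors $y\in\{-1,1\}^3$. Let $x_i=f_{i^+}-f_{i^-}$.

Describe a state by $\xi\in[-1,1]^3$, with $\theta_{i^+}=2-2\xi_i$ and $\theta_{i^-}=2$. The optimum is $x=\xi$, and the travel time exceeds its minimum by $|x-\xi|^2/2$. Since $\tau_{i^+}-\tau_{i^-}=x_i-2\xi_i$ and deviations add over stages, obedience is equivalent to
$$Q_{y,i}:=\mathbb E[Z_y\,y_i(x_i-2\xi_i)]\le0,\qquad\forall y,i.$$

There is a nominal state $\xi=0$ of weight $W>4$. There are also four incidents of weight 1, namely
$$\xi=(\sigma_2\sigma_3/2,\ \sigma_2,\ \sigma_3),\qquad\sigma_2,\sigma_3\in\{-1,1\}.$$
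The coordinates of $\xi$ have mean zero and are uncorrelated. Multiplying all vectors $\xi$ by $1-\eta$ preserves these properties and ensures Assumption 1.

*A garbled rule.* In each incident, use the optimum, which puts $(2+y_1y_2y_3)/4$ on each of the two paths with $(y_2,y_3)=(\sigma_2,\sigma_3)$.

Split the nominal state into two scenarios $\sigma=\pm1$ of equal weight, and let $t=2/W$. In scenario $\sigma$, put $(1+ty_1\sigma)/4$ on each of the four paths with $y_2y_3=\sigma$. This gives $x=(\sigma t,0,0)$. Writing $p=y_1y_2y_3$, we obtain
$$Q_{y,1}=-\frac{(2+p)p}8+\frac{(1+tp)p}4=-\frac18+\frac t4<0,\qquad Q_{y,2}=Q_{y,3}=-\frac{2+p}4<0.$$
The rule is robust, with all scenarios active, and its gap is $Wt^2/2=2/W$.

*Deterministic rules.* Suppose that a deterministic rule has gap at most $\delta^2/2$, where $\delta=1/50$. Then $|x_i-\xi_i|\le\delta$ in every incident. Choose a sign $\sigma$ with $\sigma x_1\le0$ in the nominal state, and let $y=(-\sigma,\sigma,1)$. The contributions to $Q_{y,1}$ are bounded as follows.

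- The nominal contribution is nonnegative.
- In the incident with $(\sigma_2,\sigma_3)=(\sigma,1)$, the first link of $y$ carries at least $1/4-\delta/2$, and each of its other two links carries at least $1-\delta/2$. Hence $z_y\ge1/4-3\delta/2$. Moreover, $y_1(x_1-2\xi_1)\ge1/2-\delta$.
- In each of the other three incidents, $z_y\le\delta/2$ and $|x_1-2\xi_1|\le1$.

Thus
$$Q_{y,1}\ge\Big(\frac14-\frac{3\delta}2\Big)\Big(\frac12-\delta\Big)-\frac{3\delta}2>0,$$
and the rule is not obedient. Every obedient deterministic rule therefore has gap greater than $1/5000$.

For each $W$, choose $\eta$ small, apply Lemma 1, and normalize by the total weight $W+4$. We obtain
$$G_2\le\frac3{W(W+4)}\le\frac6{(W+4)^2},\qquad G_1\ge\frac{10^{-4}}{W+4}.$$
Proposition 1(i) gives $G_2>0$. Letting $W\to\infty$ completes the proof. ∎

## VI. Conclusion

Deterministic policies decide whether private signals can attain the system optimum, but they can fail completely at approximating it. With one origin-destination pair and finitely many states, their worst-case loss equals the price of anarchy on every network with at least three paths. For affine delays, full support gives bounds that depend on the network and the slopes, and injectivity makes these bounds linear.

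Two questions remain open. The first is the exact supremum of $C_1/C_\infty$ under all the assumptions of [1], which we have located between $65/63$ and $4/3$. The second is whether $G_1/G_\infty$ has a bound independent of the slopes on a fixed number of parallel links with full support.

## References

[1] A. Ambrogio, L. Cianfanelli, and G. Como, "On optimality of private information in Bayesian routing games," arXiv:2509.03357, 2025.

[2] S. Das, E. Kamenica, and R. Mirka, "Reducing congestion through information design," in *Proc. 55th Allerton Conference*, 2017, pp. 1279–1284.

[3] H. Tavafoghi and D. Teneketzis, "Informational incentives for congestion games," in *Proc. 55th Allerton Conference*, 2017, pp. 1285–1292.

[4] L. Cianfanelli, A. Ambrogio, and G. Como, "Information design in Bayesian routing games," in *Proc. 62nd IEEE Conference on Decision and Control*, 2023, pp. 3945–3949.

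[5] F. Koessler, M. Scarsini, and T. Tomala, "Correlated equilibria in large anonymous Bayesian games," *Mathematics of Operations Research*, 2024. Numbering follows the February 2023 version of arXiv:2107.06312, "Convergence and correlation in large games."

[6] Y. Zhu and K. Savla, "Information design in nonatomic routing games with partial participation: Computation and properties," *IEEE Transactions on Control of Network Systems*, vol. 9, no. 2, pp. 613–624, 2022. Numbering follows arXiv:2005.03000.

[7] F. Koessler, M. Scarsini, and T. Tomala, "Information design in large anonymous games," working paper, 2022.

[8] O. Massicot and C. Langbort, "Competitive comparisons of strategic information provision policies in network routing games," *IEEE Transactions on Control of Network Systems*, vol. 9, no. 4, pp. 1589–1599, 2022.

[9] U. Bhaskar, Y. Cheng, Y. K. Ko, and C. Swamy, "Hardness results for signaling in Bayesian zero-sum and network routing games," arXiv:1512.03543, 2015.

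[10] Z. Wang and A. Anastasopoulos, "Fragmented obedient equilibria in routing games," arXiv:2610.39225, 2026.

[11] T. Roughgarden, "The price of anarchy is independent of the network topology," in *Proc. 34th ACM Symposium on Theory of Computing*, 2002, pp. 428–437.

[12] M. Beckmann, C. B. McGuire, and C. B. Winsten, *Studies in the Economics of Transportation*. Yale University Press, 1956.

[13] A. Dvoretzky, A. Wald, and J. Wolfowitz, "Relations among certain ranges of vector measures," *Pacific Journal of Mathematics*, vol. 1, pp. 59–74, 1951.

## Appendix: Proofs

### A. Proof of Lemma 1

(i) Describe a rule of order at most $k$ by $k$ flows and $k$ nonnegative weights for each state. These descriptions form a compact set that does not depend on $n$. The cost and the quantities $O_{ij}$ are jointly continuous in the description and the instance. Hence $C^{*,n}\to C^*$. Moreover, every limit point of optimal obedient rules is obedient in the limit instance, which gives the second claim.

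(ii) Keep all weights and all active flows. Replace each passive flow by a Wardrop equilibrium of the corresponding state in the $n$-th instance. The passive contributions to (1) are then nonpositive. For large $n$, the active contributions that were strictly negative remain so, and those of paths unused in active scenarios remain zero. The new rule is therefore obedient and has order at most $k$.

Every limit point of the new passive flows is a Wardrop equilibrium of the limit instance. Since all equilibria of a state have the same travel time, the costs converge to $C(Z)$. ∎

### B. Proof of Theorem 2

Let $m,\beta,\omega,x_*$ be as in the proof of Theorem 1, and let $B$ be large. The links are $0$ and the pairs $(\ell,1),(\ell,2)$, for $1\le\ell\le L$. Link $(\ell,1)$ has slope $B^{-\ell}$, and all other slopes are zero. The states are:

- for each $\ell$, an incident of weight $B^\ell$, with $\theta_{\ell1}=0$, $\theta_{\ell2}=B^{-\ell}$, and $\theta_e=B$ otherwise;
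- a nominal state of weight $B^{L+1}$, with $\theta_{\ell2}=\beta B^{-\ell}$ for every $\ell$, and $\theta_e=0$ otherwise.

After multiplication by its weight, each incident has the path costs of the incident in Theorem 1, with $H=B$. Thus $C^*=L/\rho_q$ and $C^{FI}=L$.

**A garbled rule.** In incident $\ell$, put $(x_*,1-x_*)$ on pair $\ell$. For each $\ell$, use a nominal scenario of weight $\omega B^\ell$ that puts $(m,1-m)$ on pair $\ell$. With the remaining nominal weight, which is positive for large $B$, send everyone to link 0.

The bounds (3) hold for every pair, with $H=B$. For large $B$, the rule is therefore robust. It has order $L+1$ and cost at most $L/\rho_q+2mL$.

**Rules of order at most $k$.** Take an optimal obedient rule of order at most $k\le L$. Its cost is at most $L$. Define the *relief* that a scenario $(w,\theta,z)$ gives to pair $\ell$ as
$$w\,z_{\ell2}(c_{\ell1}-c_{\ell2}).$$

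In an incident other than $\ell$, we have $c_{\ell1}-c_{\ell2}\le1$ and $c_{\ell2}=B$. The total relief to pair $\ell$ from these incidents is thus at most $L/B$.

For a nominal scenario of weight $w$, let $t=wB^{-\ell}$. Its relief is at most $tz_{\ell2}z_{\ell1}^q$, and the cost bound gives $t(z_{\ell1}^{q+1}+\beta z_{\ell2})\le L$. Its relief is therefore at most
$$\min\Big\{t,\ \frac L\beta\Big(\frac Lt\Big)^{q/(q+1)}\Big\}.$$
Say that the scenario *serves* pair $\ell$ if $B^{-1/2}<t<B^{1/2}$. If it does not, its relief is at most $o(1)$ as $B\to\infty$, uniformly over the rules considered.

Each nominal scenario serves at most one pair. The heaviest one has weight at least $B^{L+1}/k$, so it serves none when $B\ge L^2$. Hence at least $L-k+1$ pairs are not served.

For such a pair, the obedience constraint from $(\ell,2)$ to $(\ell,1)$ and the first inequality in (4) give
$$\mathbb E[Z_{\ell2}^2\mid\text{incident }\ell]=o(1).$$
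By the second inequality in (4), incident $\ell$ then contributes at least $1-o(1)$ to the cost. Every other incident contributes at least $1/\rho_q$. Consequently,
$$C_k\ge L-k+1+\frac{k-1}{\rho_q}-o(1).$$

Divide by $C^*=L/\rho_q$, take $m$ small and then $B$ large, and make the slopes positive using Lemma 1. The last assertion of the theorem follows from (2) by letting $L\to\infty$ and $\epsilon\to0$. ∎
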